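# Inference for Logistic Models with Many Controls and Unbounded Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on one coefficient $\alpha_0$ in a logistic regression with $p$ controls, of which at most $s$ matter. Existing theory keeps the norm $B$ of the coefficient vector bounded. We let $B$ diverge, so that most outcomes become nearly deterministic, and we find the sharp sparsity conditions. Let $N$ be the sum of the expected conditional variances of the outcomes; for regular designs $N\asymp n/B$. For general designs we construct an efficient, uniformly asymptotically normal estimator when $s^2\log^2p=o(N)$, and we show that this order cannot be improved. The case $N\asymp n$ recovers the theorem of Belloni, Chernozhukov and Wei. For Gaussian designs with unknown covariance and $B\to\infty$, the threshold for $s\log p$ rises from $\sqrt N$ to $\min(\sqrt n,N)$, which is again sharp. In the additional range, the part of the optimal variance that is proportional to $\alpha_0^2$ is multiplied by exactly $\pi^2/(\pi^2-9)$.

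## 1. Introduction

Confidence intervals for one coefficient of a sparse generalized linear model are by now a standard tool. Belloni, Chernozhukov and Wei [3], henceforth BCW, proved that a logistic coefficient can be estimated efficiently, uniformly over sparse models, when $s^2\log^2p=o(n)$. Their result does not require consistent model selection. Related constructions appear in [21, 23].

These theorems assume that the eigenvalues of the information matrix are bounded away from zero. For the logistic link $G$ we have $t^2G'(t)\le1$, so this assumption alone forces the norm $B$ of the coefficient vector to be bounded. Later work allows individual probabilities near zero and one, but assumes bounded $B$ directly [5, 14]. These results therefore exclude a growing number of weakly correlated controls with coefficients of constant size. They also exclude a single control whose predictive strength grows.

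Diverging $B$ has been studied for estimation. Error bounds and sample complexities in unstructured models are obtained in [6, 7, 11, 15], and recovery of a sparse direction is treated in [19, 22]. It is known from this literature that, for Gaussian designs, the information is of order $B^{-3}$ along the coefficient vector and $B^{-1}$ across it. To our knowledge, confidence intervals for a coefficient with $p\gg n$ and $B\to\infty$ have not been available.

This paper supplies such intervals and determines when they exist. The table summarizes the results for $B\to\infty$, when the outcome equation and the instrument equation are both $s$-sparse. Here $\kappa$ is the reciprocal of the residual variance of the main regressor given the controls.

| Size of $s\log p$ | General design | Gaussian design, unknown covariance |
|---|---|---|
| $\ll\sqrt N$ | information bound attained | variance $(\kappa+3\alpha_0^2/\pi^2)/N$ |
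| between $\sqrt N$ and $\sqrt n\wedge N$ | rate $N^{-1/2}$ impossible | variance $\{\kappa+3\alpha_0^2/(\pi^2-9)\}/N$ |
| $\gg\sqrt n\wedge N$ | rate $N^{-1/2}$ impossible | rate $N^{-1/2}$ impossible |

Both Gaussian variances are minimax optimal, including their constants, even when the covariance is known to be the identity.

The estimators have three steps. The first runs $\ell_1$-penalized regressions on thin slabs, which stops the penalty from shrinking the poorly identified scale. It then selects a fit by complexity penalization in the manner of [2]. The second step builds an instrument by approximate balancing, following [1, 13, 14], with the fitted index added to the balanced variables. The third step corrects the initial fit, with cross-fitting as in [8].

For Gaussian designs the correction also estimates the variance of the part of the index that the first step missed. Omitted covariates are known to attenuate logistic coefficients [10], and a normal error in a logistic index is known to be identifiable [16]. The lower bounds use sparse mixtures in the tradition of [4, 12].

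Section 2 describes the methods, Section 3 states the results, and Section 4 discusses them. Appendix A proves the theorems, Appendix B analyzes the first step, and Appendix C contains auxiliary inequalities.

### 1.1. Notation

We write $\mathbb E_n$ for the average over $i\le n$, $\bar{\mathrm E}=\mathbb E_n\mathrm E$, and $L=\log(p\vee n)$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_0$ counts nonzero entries. The relation $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\lesssim_Pb$ means $a=O_P(b)$. The variable $Z$ is standard normal, with distribution function $\Phi$. All parameters may depend on $n$.

## 2. Generic Setup and Method

Let $(y_i,X_i)$, $i\le n$, be independent. The outcome $y_i$ is binary, and $X_i=(d_i,x_i')'$ has coordinates $0,\dots,p$. The model is
$$\mathrm E[y_i\mid X_i]=G(t_i),\qquad t_i=X_i'\eta_0=d_i\alpha_0+x_i'\beta_0,\qquad G(t)=\frac{e^t}{1+e^t}.\tag{2.1}$$
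Put $\varepsilon_i=y_i-G(t_i)$, $w_i=G'(t_i)$, $\bar w=\bar{\mathrm E}[w_i]$ and $B=\|\eta_0\|$. The effective sample size and the normalized information are
$$N=n\bar w,\qquad H=\bar{\mathrm E}[w_iX_iX_i']/\bar w.$$

As in BCW, $\theta_0$ is defined by $\bar{\mathrm E}[w_i(d_i-x_i'\theta_0)x_i]=0$. Let $e_0$ be the coordinate vector of $d$, and set
$$\sigma^2=e_0'H^{-1}e_0,\qquad\gamma=H^{-1}e_0=\sigma^2(1,-\theta_0')',\qquad z_i=X_i'\gamma.$$
Then $z_i$ is a multiple of BCW's optimal instrument, and $\sigma^2/N$ is their variance $\Sigma_n^2/n$.

We measure errors in the norm
$$\|\delta\|_*^2=\min_{a\in\mathbb R}\{a^2+\|\delta-a\eta_0\|^2\}=\delta'(I+\eta_0\eta_0')^{-1}\delta.\tag{2.2}$$
It measures relative error along $\eta_0$ and absolute error across it. For bounded $B$ it is equivalent to the Euclidean norm.

### 2.1. Specific Estimators

Assign each observation independently and uniformly to one of three folds. Each algorithm is run for the three cyclic orderings $(I_1,I_2,I_3)$ of the folds, and the three estimates are averaged. A run that is undefined returns zero. Let $\Lambda_k$ be the negative log-likelihood summed over $I_k$, and let $\mathcal T=(n^{-1}\mathbb Z\cap[-2n,2n])^{p+1}$.

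---

**Table 1. Estimator based on the optimal instrument**

**Step 1.** Let $\hat u=\frac3n\sum_{I_1}(2y_i-1)X_i$. For all integers $|j|\le n^3$ and $1\le\lambda\le n$, solve, if feasible,
$$\min_\eta\ \Lambda_1(\eta)+\lambda\|\eta\|_1\quad\text{subject to}\quad|\hat u'\eta-j/n|\le1/n.$$
For each solution and each $k\le n$, keep the $k$ entries of largest magnitude and round to $\mathcal T$. Among these candidates, let $\hat\eta=(\hat\alpha,\hat\beta')'$ minimize $\Lambda_2(\eta)+12L\|\eta\|_0$. Put $\hat t_i=X_i'\hat\eta$, $\hat w_i=G'(\hat t_i)$ and $\hat N=3\sum_{I_3}\hat w_i$.

**Step 2.** Let $I'=\{i\in I_3:|\hat t_i|\le4\log\hat N\}$. Choose $(\hat\psi_i)_{i\in I'}$ to minimize $\sum_{I'}\hat w_i\psi_i^2$ subject to
$$\Big\|\sum_{I'}\hat w_i\psi_i\binom{X_i}{\hat t_i}-\binom{e_0}{\hat\alpha}\Big\|_\infty\le T_n(1+|\hat\alpha|)\sqrt{L/\hat N},$$
where $T_n$ diverges slowly.

**Step 3.** Compute $\hat\alpha+\sum_{I'}\hat\psi_i\{y_i-G(\hat t_i)\}$.

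The average over the three runs is $\check\alpha$. Its squared standard error $\widehat{\rm se}^2$ is one ninth of the sum of the three minimal values in Step 2.

---

For the second estimator, define
$$G_\tau(t)=\mathrm E\,G(t+\sqrt\tau Z)\quad(\tau\ge0),\qquad G_\tau(t)=G(t)+\tau G''(t)/2\quad(\tau<0).$$

---

**Table 2. Estimator corrected for attenuation**

**Step 1.** As in Table 1.

**Step 2.** Using $I_1\cup I_2$, compute the nodewise Lasso estimate $\hat\mu$ of $\mu=\mathrm E[X_iX_i']^{-1}e_0$. Put $\hat\kappa=e_0'\hat\mu$ and $V_i=X_i'\hat\mu$.

**Step 3.** Let $\zeta_i=(\hat t_i,\,V_i,\,\frac12-G(\hat t_i))'$. Find the solution $(\hat a,\hat b,\hat\tau)$ of smallest norm to
$$\sum_{I_3}\zeta_i\big\{y_i-G_\tau\big((1+a)\hat t_i+bV_i\big)\big\}=0,$$
and compute $(1+\hat a)\hat\alpha+\hat b\hat\kappa$.

The average over the three runs is $\tilde\alpha$. Its squared standard error, computed from any one run, is $\widetilde{\rm se}^2=\{\hat\kappa+3\hat\alpha^2/(\pi^2-9)\}/\hat N$.

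---

**Remark 2.1 (The nodewise Lasso).** We use one property of $\hat\mu$. Suppose the design is Gaussian, the eigenvalues of its covariance are bounded away from zero and infinity, and $\|\mu\|_0\le s_d=o(n/L)$. Then a suitable penalty of order $\sqrt{L/n}$ gives $\|\hat\mu-\mu\|\lesssim_P\sqrt{s_dL/n}$ [23, Theorem 2.4].

## 3. Main Theoretical Results

### 3.1. General Designs

Fix constants $0<c<C$ and a positive sequence $\delta_n\to0$. Let $\omega_i=e^{-|t_i|/2}$, so that $w_i\le\omega_i^2\le\omega_i$. Let $K=\mathrm E\max_i\|X_i\|_\infty$.

**Condition E.**

(i) Model (2.1) holds, with $\|\beta_0\|_0<s$, $\|\theta_0\|_0<s$ and $B\le n$.

(ii) For every $\delta\in\mathbb R^{p+1}$,
$$\bar{\mathrm E}[w_i(X_i'\delta)^2]\ge c\bar w\|\delta\|_*^2,\qquad\bar{\mathrm E}[\omega_i(X_i'\delta)^4]\le C\bar w\|\delta\|_*^4,\qquad\bar{\mathrm E}[(X_i'\delta)^2]\le C\|\delta\|^2.$$
In addition, $\bar{\mathrm E}[\omega_i]\le C\bar w$, $\mathrm E\max_j\mathbb E_n[\omega_iX_{ij}^4]\le C\bar w$, and $\bar{\mathrm E}|t_i|\ge cB$.

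(iii) $(K^2+L)s^2L\le\delta_nN$.

Part (ii) asks that the design be regular near the decision boundary $t=0$. No constant lower bound is placed on $w_i$ or on $\bar w$.

For comparison, BCW's Condition L includes the sparsity assumptions and the bounds
$$\bar{\mathrm E}[w_i(X_i'\delta)^2]\ge c\|\delta\|^2,\qquad\bar{\mathrm E}[(X_i'\delta)^4]\le C\|\delta\|^4.$$
It also implies $K^2s^2L^2=o(n)$ and $L\,\mathrm E\max_i\|X_i\|_\infty^4=o(n)$.

**Proposition 1.** *(a) Condition L of BCW implies Condition E for large $n$, with $N\asymp n$, with $s+1$ in place of $s$, and with adjusted $c,C,\delta_n$.*

*(b) Let the data be i.i.d. with $B\ge1$, and suppose the following.*

- *The density of $t_i$ is at most $C/B$ everywhere and at least $c/B$ on $[-1,1]$.*
- *For unit vectors $v$, the sub-Gaussian norm of $X_i'v$ is at most $C$. Conditionally on $t_i$ it is at most $C(1+|t_i|)$.*
- *$\mathrm E[(X_i'\delta)^2\mid|t_i|\le1]\ge c\min_a\|\delta-a\eta_0\|^2$ for all $\delta$.*

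*Then $N\asymp n/B$ and $K^2\lesssim L$. If $L^2\le N$, then E(ii) holds with adjusted constants. These hypotheses hold for every centered Gaussian design whose covariance eigenvalues are bounded away from zero and infinity.*

In case (b), Condition E(iii) amounts to $Bs^2L^2=o(n)$.

**Theorem 1 (Efficient inference with unbounded signal).** *Suppose Condition E holds, $T_n\to\infty$ and $T_n^2\delta_n\to0$. Then $\sigma\asymp1+|\alpha_0|$, and*
$$\frac{\sqrt N(\check\alpha-\alpha_0)}{\sigma}=Z_n+o_P(1),\qquad Z_n=\frac1{\sigma\sqrt N}\sum_{i=1}^nz_i\varepsilon_i\rightsquigarrow\mathcal N(0,1).$$
*Moreover, $N\widehat{\rm se}^2/\sigma^2\to_P1$.*

The variable $Z_n$ is the one in BCW's Theorems 1 and 2. Under their conditions, $\check\alpha$ is therefore first-order equivalent to their estimators.

### 3.2. Gaussian Designs

**Condition G.**

(i) The data are i.i.d. from (2.1), with $X_i\sim\mathcal N(0,\Theta)$. The unknown matrix $\Theta$ has eigenvalues in $[c,C]$.

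(ii) $\|\beta_0\|_0<s$, $\|\Theta^{-1}e_0\|_0\le s_d$, and $1+|\alpha_0|\le\delta_nB$.

(iii) $(s+L)L\le\delta_nN$ and $ss_dL^2\le\delta_nn$.

Let $\kappa=e_0'\Theta^{-1}e_0$. Conditioning on $t_i$ shows that
$$H^{-1}=\Theta^{-1}+\Big\{\frac{\bar w}{\mathrm E[w_it_i^2]}-\frac1{\eta_0'\Theta\eta_0}\Big\}\eta_0\eta_0'.$$
Hence sparsity of $(\beta_0,\theta_0)$ is equivalent to sparsity of $(\beta_0,\Theta^{-1}e_0)$. As $B\to\infty$, we have $\bar w\sim(2\pi\eta_0'\Theta\eta_0)^{-1/2}$ and $\mathrm E[w_it_i^2]/\bar w\to\pi^2/3$. It follows that
$$\sigma^2\sim\kappa+3\alpha_0^2/\pi^2.$$

**Theorem 2 (Inference beyond the threshold $\sqrt N$).** *Under Condition G,*
$$\frac{\sqrt N(\tilde\alpha-\alpha_0)}{\sigma_1}\rightsquigarrow\mathcal N(0,1),\qquad\sigma_1^2=\kappa+\frac{3\alpha_0^2}{\pi^2-9},$$
*and $N\widetilde{\rm se}^2/\sigma_1^2\to_P1$.*

As an example, take $B\asymp\sqrt s\to\infty$ and bounded $\alpha_0$, and ignore logarithms. Theorem 1 then permits $s\ll n^{2/5}$. Theorem 2 permits $s\ll n^{1/2}$ when $s_d\asymp s$, and $s\ll n^{2/3}$ when $s_d$ is bounded.

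Both theorems hold along arbitrary sequences of distributions, so they yield uniform statements.

**Corollary 1 (Uniformly valid confidence intervals).** *The coverage of $\check\alpha\pm\Phi^{-1}(1-\xi/2)\widehat{\rm se}$ tends to $1-\xi$ uniformly over the distributions satisfying Condition E. The same holds for $\tilde\alpha\pm\Phi^{-1}(1-\xi/2)\widetilde{\rm se}$ under Condition G.*

### 3.3. Lower Bounds

Fix $\alpha_0\ne0$ and $\epsilon>0$. Take sequences $B\to\infty$, $s\ge3$ and $p\ge s^{2+\epsilon}\vee n^\epsilon$. For the lower bounds, put $N=n/(\sqrt{2\pi}B)$ and assume $L^2=o(N)$.

Consider i.i.d. logistic models whose parameters $\eta=(\alpha,\beta')'$ and $\theta$ satisfy
$$\|\beta\|_0\vee\|\theta\|_0<s,\qquad|\alpha-\alpha_0|\le N^{-1/4},\qquad\big|\|\eta\|/B-1\big|\le N^{-1/4}+B^{-1}.$$
Among these models we define three classes.

- $\mathcal Q_n^0$: the design is $\mathcal N(0,I)$. Its members have effective sample size $(1+o(1))N$.
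- $\mathcal Q_n^G$: the design is $\mathcal N(0,\Theta)$, with eigenvalues in $[1/2,2]$ and $\|\Theta^{-1}e_0\|_0\le s$.
- $\mathcal Q_n^E$: the design has sub-Gaussian norm at most $C$ and satisfies E(ii), and the effective sample size lies in $[N/2,2N]$. The constant $c$ is sufficiently small and $C$ is sufficiently large.

**Theorem 3 (Sharpness).** *The infima below are over all estimators.*

*(a) Let the loss $\ell$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Then*
$$\liminf_n\inf_{\bar\alpha}\sup_{\mathcal Q_n^0}\mathrm E\,\ell\big(\sqrt N(\bar\alpha-\alpha)\big)\ge\mathrm E\,\ell(vZ)$$
*with $v^2=1+3\alpha_0^2/\pi^2$. If $sL/\sqrt N\to\infty$, the inequality holds with $v^2=1+3\alpha_0^2/(\pi^2-9)$.*

*(b) If $sL/(\sqrt n\wedge N)\to\infty$, then for every $h>0$,*
$$\liminf_n\inf_{\bar\alpha}\sup_{\mathcal Q_n^G}\mathrm P\big(\sqrt N|\bar\alpha-\alpha|\ge h\big)\ge1/2.$$

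*(c) If $sL/\sqrt N\to\infty$, the conclusion of (b) holds for $\mathcal Q_n^E$.*

## 4. Discussion

### 4.1. Relation between the Two Estimators

The second estimator gains in two ways. First, it learns the instrument from observations at any distance from the boundary. In a general design, distant observations need not reveal the dependence between $d$ and $x$ near the boundary. The proof of Theorem 3(c) exploits this.

Second, it is orthogonal, in Neyman's sense, to the variance $\tau$ of the missed signal. Under the measure $G'(t)\,dt$, the instrument $t$ for the scale and the instrument $\frac12-G(t)$ for $\tau$ have squared correlation $9/\pi^2$. This accounts for the factor $\pi^2/(\pi^2-9)\approx11.35$. There is no loss at $\alpha_0=0$.

### 4.2. Relation to Minimax Efficiency

Theorem 1 attains the first bound of Theorem 3(a) when $sL\ll\sqrt N$. Theorem 2 attains the second when $\sqrt N\ll sL\ll\sqrt n\wedge N$. The minimax risk over $\mathcal Q_n^0$ is thus determined exactly in both ranges. Parts (b) and (c) match the sparsity conditions of Theorem 2 with $s_d=s$ and of Theorem 1, respectively.

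We do not treat the cases in which $sL$ has exactly the order of a threshold. Step 1 solves polynomially many convex programs, but its grid was chosen to simplify the proof and is not meant as a practical recommendation. We report no simulations.

## Appendix A. Proofs of Theorems

We use the facts that $G'(t)\asymp e^{-|t|}$, that $|(\log G')'|\le1$, and that each derivative of $G$ is bounded by a multiple of $G'$. Put $r_n=\sqrt{sL/N}$.

A sum of fixed functions over a fold is a sum of $n$ independent terms, and its mean is one third of the full-sample mean. If the functions depend on other folds, we condition on those folds and on the fold assignment. For nonnegative functions, the conditional mean is then at most the sum of the expectations over all $i\le n$.

Under either Condition E or Condition G, Lemma 1 and (2.2) give
$$\hat\delta:=\hat\eta-\eta_0=a\eta_0+\Delta,\qquad|a|+\|\Delta\|\lesssim_Pr_n,\qquad\|\hat\delta\|_0+\|\Delta\|_0\lesssim_Ps.\tag{A.1}$$

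### Proof of Theorem 1

**Step 1 (Geometry and weights).** By E(ii) and Cauchy–Schwarz, $\delta'H\delta\asymp\|\delta\|_*^2$. Hence $H^{-1}\asymp I+\eta_0\eta_0'$ as quadratic forms, and
$$\sigma\asymp\|\gamma\|_*\asymp1+|\alpha_0|.$$

By (A.1) and E(iii), the quantities $|a|\log N$, $\|\Delta\|_1$ and $\max_i|X_i'\Delta|$ are $o_P(1)$. In particular $(1+|\hat\alpha|)/(1+|\alpha_0|)\to_P1$. Since $\hat t_i-t_i=at_i+X_i'\Delta$, we have $|\hat w_i-w_i|\le o_P(1)\omega_i$ uniformly in $i$. Thus $\hat N/N\to_P1$, and with probability tending to one,
$$\max_{I'}|\hat t_i-t_i|=o_P(1),\qquad w_i\le\omega_i/N\quad\text{on }I_3\setminus I'.\tag{A.2}$$

For a vector $R$, put $|R|_*=\|R\|_\infty\vee|R'\eta_0|$. By (A.1), with probability tending to one, $|R|_*$ and $\|R\|_\infty\vee|R'\hat\eta|$ are within a factor two of each other for all $R$. The minimizing decomposition in (2.2) also gives
$$|R'\delta|\le|R|_*\sqrt{\|\delta\|_0+s+1}\,\|\delta\|_*.\tag{A.3}$$

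**Step 2 (Feasibility).** Let $\psi_i^*=3z_i/N$ and $R^*=\sum_{I_3}w_i\psi_i^*X_i-e_0$. The vector $R^*$ has mean zero. Lemma 2(a), Cauchy–Schwarz and E(ii) give $\|R^*\|_\infty\lesssim_P\sigma\sqrt{L/N}$. Since $\|\eta_0\|_*\le1$, Chebyshev's inequality gives $|R^{*\prime}\eta_0|\lesssim_P\sigma/\sqrt N$. It also gives
$$\sum_{I_3}w_i\psi_i^{*2}=(3+o_P(1))\sigma^2/N.\tag{A.4}$$

By (A.2) and E(ii), removing the observations outside $I'$ changes $R^*$ by $O_P(\sigma/N)$ in $|\cdot|_*$. Since $T_n\to\infty$, the weights $\psi_i^*w_i/\hat w_i$, $i\in I'$, are feasible with probability tending to one.

Set $\hat\psi_i=0$ outside $I'$, and let $\hat R=\sum_{I_3}\hat w_i\hat\psi_iX_i-e_0$. Optimality, (A.2) and the constraint imply
$$\sum_{I_3}w_i\hat\psi_i^2\le(3+o_P(1))\sigma^2/N,\qquad|\hat R|_*\lesssim_PT_n\sigma\sqrt{L/N}.\tag{A.5}$$

**Step 3 (Convergence of the instrument).** By (A.3), $|\hat R'\gamma|\lesssim_PT_nr_n\sigma^2=o(\sigma^2)$. Replacing $w_i$ by $\hat w_i$ on $I'$, we get
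$$\sum_{I_3}w_i\hat\psi_i\psi_i^*=\frac3N(e_0+\hat R)'\gamma+o_P(\sigma^2/N)=(3+o_P(1))\frac{\sigma^2}N.$$
Together with (A.4) and (A.5), this yields
$$\sum_{I_3}w_i(\hat\psi_i-\psi_i^*)^2=o_P(\sigma^2/N).\tag{A.6}$$
Each minimal value in Step 2 of Table 1 is therefore $(3+o_P(1))\sigma^2/N$. This proves the claim about $\widehat{\rm se}$.

**Step 4 (Expansion).** On $I'$ write $y_i-G(\hat t_i)=\varepsilon_i-\hat w_iX_i'\hat\delta+q_i$. By (A.2), $|q_i|\le w_i(X_i'\hat\delta)^2$ for all $i\in I'$, with probability tending to one. The error of one run equals
$$\sum_{I'}\hat\psi_i\varepsilon_i-\hat R'\hat\delta+\sum_{I'}\hat\psi_iq_i.$$

By (A.3) and (A.5), the second term is $O_P(T_n\sigma sL/N)$. The conditional Markov inequality gives $\sum_{I_3}w_i(X_i'\hat\delta)^4\lesssim_PNr_n^4$. By Cauchy–Schwarz, the third term is then $O_P(\sigma sL/N)$. Both terms are $o_P(\sigma/\sqrt N)$.

The weights $\hat\psi_i$ do not use the outcomes in $I_3$. By (A.6) and the conditional Chebyshev inequality, we may replace them in the first term by $\psi_i^*$, $i\in I_3$. Averaging the three runs gives the stated expansion.

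Finally, $Z_n$ has variance one. Since $\mathrm E[\varepsilon_i^4\mid X_i]\le w_i$, the fourth moments of its summands add up to $O(1/N)$. Lyapunov's theorem applies. ∎

### Proof of Theorem 2

We condition on the fold assignment and on $I_1\cup I_2$. Write $\vartheta=(a,b,\tau)'$, and put
$$m_i(\vartheta)=G_\tau((1+a)\hat t_i+bV_i),\qquad M_n(\vartheta)=\frac3N\sum_{I_3}\zeta_i\{y_i-m_i(\vartheta)\}.$$

**Step 1 (An exact three-parameter model).** By (A.1) and Remark 2.1,
$$\mathrm{Var}(\hat t_i)/\mathrm{Var}(t_i)\to_P1,\qquad\mathrm{Var}(V_i)=\kappa+o_P(1).$$
Also $\mathrm{Corr}(\hat t_i,V_i)\to_P0$, because $\mu'\Theta\hat\eta=\hat\alpha=o_P(B)$.

Regress $t_i$ on $(\hat t_i,V_i)$ in the population:
$$t_i=(1+a_*)\hat t_i+b_*V_i+X_i'\Delta_*,\qquad\tau_*=\Delta_*'\Theta\Delta_*.$$
By (A.1), $t_i$ equals $(1+O_P(r_n))\hat t_i$ plus a linear form with standard deviation $O_P(r_n)$. Hence $|a_*|+|b_*|+\|\Delta_*\|\lesssim_Pr_n$.

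The Gaussian residual $X_i'\Delta_*$ is independent of $(\hat t_i,V_i)$. With $\vartheta_*=(a_*,b_*,\tau_*)'$, we therefore have exactly
$$\mathrm E[y_i\mid\hat t_i,V_i]=m_i(\vartheta_*).\tag{A.7}$$
Since $\hat\mu'\Theta\Delta_*=0$, we also have $e_0'\Delta_*=(\mu-\hat\mu)'\Theta\Delta_*=O_P(r_n\sqrt{s_dL/n})$. By G(iii),
$$\alpha_0=(1+a_*)\hat\alpha+b_*\hat\kappa+o_P(N^{-1/2}).\tag{A.8}$$

**Step 2 (The Jacobian).** For $\tau\ge0$ we have $\partial_\tau G_\tau=G_\tau''/2$. Also $G''/2=G'(\frac12-G)$. Thus $m_i$ is continuously differentiable, with $\nabla m_i(0)=\hat w_i\zeta_i$. For $\|\vartheta\|\le1/2$,
$$\|\nabla m_i(\vartheta)-\nabla m_i(0)\|\lesssim\|\vartheta\|\,\hat w_i(1+|\hat t_i|+|V_i|)^2e^{\|\vartheta\|(|\hat t_i|+|V_i|)}.\tag{A.9}$$

We have
$$\int G'=1,\qquad\int t^2G'=\frac{\pi^2}3,\qquad\int t(\tfrac12-G)G'=-\frac12,\qquad\int(\tfrac12-G)^2G'=\frac1{12}.$$
Lemma 3 now gives $\hat N/N\to_P1$. With (A.9) it also gives, uniformly over $\|\vartheta\|\le1/2$ and for a constant $C_1$,
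$$\|\nabla M_n(\vartheta)+\mathcal J\|\le C_1\|\vartheta\|+o_P(1),\qquad\mathcal J=\begin{pmatrix}\pi^2/3&0&-1/2\\0&\kappa&0\\-1/2&0&1/12\end{pmatrix}.\tag{A.10}$$
The matrix $\mathcal J$ is uniformly positive definite, because $\pi^2>9$.

**Step 3 (The score).** Let $\zeta_i^0=(t_i,X_i'\mu,\frac12-G(t_i))'$. By (A.7), the difference
$$\zeta_i\{y_i-m_i(\vartheta_*)\}-\zeta_i^0\varepsilon_i=(\zeta_i-\zeta_i^0)\varepsilon_i+\zeta_i\{G(t_i)-m_i(\vartheta_*)\}$$
has mean zero.

By Proposition 1(b), the first term on the right has second moment at most a constant times $\bar w(\|\hat\delta\|_*^2+\|\hat\mu-\mu\|^2)$. For the second term, the Gaussian Poincaré inequality gives
$$\mathrm{Var}(G(t_i)\mid\hat t_i,V_i)\le\tau_*\mathrm E[w_i^2\mid\hat t_i,V_i]\lesssim\tau_*e^{-|\hat t_i|+|V_i|}$$
when $\|\vartheta_*\|\le1/2$. By Lemma 3, its second moment is $O_P(\tau_*\bar w)$. Both second moments are $o_P(\bar w)$, so
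$$M_n(\vartheta_*)=\frac3N\sum_{I_3}\zeta_i^0\varepsilon_i+o_P(N^{-1/2})=O_P(N^{-1/2}).\tag{A.11}$$

**Step 4 (Conclusion).** By (A.10), with probability tending to one, the map $\vartheta\mapsto\vartheta+\mathcal J^{-1}M_n(\vartheta)$ is a $\frac12$-contraction on a small fixed ball around zero. It moves the point $\vartheta_*=o_P(1)$ by $O_P(N^{-1/2})$. It therefore has a unique fixed point $\hat\vartheta$ in the ball, and $\hat\vartheta-\vartheta_*=O_P(N^{-1/2})$. This fixed point is the root of smallest norm.

Using (A.10) again gives $\hat\vartheta-\vartheta_*=\mathcal J^{-1}M_n(\vartheta_*)+o_P(N^{-1/2})$. Put $g=(\alpha_0,\kappa,0)'$. Combining this with (A.8) and (A.11) and averaging the runs, we obtain
$$\sqrt N(\tilde\alpha-\alpha_0)=g'\mathcal J^{-1}N^{-1/2}\sum_{i=1}^n\zeta_i^0\varepsilon_i+o_P(\|g\|).$$

By Lemma 3, the normalized sum has covariance $\mathcal J+o(1)$, and the fourth moments of its summands add up to $O(1/N)$. Finally,
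$$g'\mathcal J^{-1}g=\kappa+\frac{\alpha_0^2}{\pi^2/3-3}=\sigma_1^2\asymp\|g\|^2.$$
Lyapunov's theorem gives the limit. Consistency of $\widetilde{\rm se}$ follows from (A.1), Remark 2.1 and $\hat N/N\to_P1$. ∎

### Proof of Theorem 3

We use the mixtures of Lemma 4, which have parameters $(\alpha,\beta_1,\tau,\varrho,\phi)$. Each choice below satisfies (C.1), so each mixture can be replaced by its reference law.

In every component of these mixtures, the controls outside $\{1\}\cup S$ are centered and independent of the other variables. Hence $\beta$ and $\theta$ are supported on $\{1\}\cup S$, and $\Theta^{-1}e_0$ is supported on $\{0\}\cup S$. The sparsity restrictions therefore hold. The restrictions on $\alpha$ and $\|\eta\|$ hold for large $n$. Write $t=\alpha_0d+Bx_1$.

**Part (a).** Let $\vartheta=(a,b,\tau)'=h/\sqrt N$, where $h\in\mathbb R^2\times[0,\infty)$ is fixed. Take
$$\alpha=(1+a)\alpha_0+b,\qquad\beta_1=(1+a)B,\qquad\varrho=0.$$
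Condition (C.1) holds if $h_3=0$. It holds for every such $h$ if $sL/\sqrt N\to\infty$.

The reference regression function is $m_i(\vartheta)$ from the preceding proof, with $(\hat t_i,V_i)=(t_i,d_i)$. The likelihood ratio of one observation against $h=0$ is $1+\xi_i$, where
$$\xi_i=\varepsilon_i\{m_i(\vartheta)-G(t_i)\}/w_i.$$
Apply (A.9) and Lemma 3, using that the conditional second and fourth moments of $\varepsilon_i$ are at most $w_i$. With $\kappa=1$ this gives
$$\sum_i\xi_i=h'N^{-1/2}\sum_i\zeta_i^0\varepsilon_i+o_P(1),\qquad\sum_i\xi_i^2\to_Ph'\mathcal Jh,\qquad\sum_i\mathrm E\xi_i^4\to0.$$
Thus the experiments converge to the Gaussian shift $\mathcal N(h,\mathcal J^{-1})$. The target is $\sqrt N(\alpha-\alpha_0)=g'h$.

On a finite set of values of $h$, the lower limit of the minimax risks is at least the minimax risk of the limit experiment. In the Gaussian shift on $\mathbb R^3$, the supremum of these risks over finite sets is $\mathrm E\,\ell(\sqrt{g'\mathcal J^{-1}g}\,Z)$. These two facts form the asymptotic minimax theorem [24].

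Every finite set can be translated into $\mathbb R^2\times[0,\infty)$ without changing its Gaussian minimax risk. This proves the second bound. Fixing $h_3=0$ proves the first.

For (b) and (c), it suffices to find two mixtures whose values of $\alpha$ differ by $2h/\sqrt N$ and whose limiting total variation distance is arbitrarily small.

**Part (b).** Passing to subsequences, we may assume that either $N/\sqrt n\to\infty$ or $N=O(\sqrt n)$.

In the first case $sL/\sqrt n\to\infty$. Take $\phi\equiv1$, $\beta_1=B$ and $\tau=2h\sqrt n/N$. Compare
$$(\alpha,\varrho^2)=(\alpha_0,0)\qquad\text{and}\qquad(\alpha,\varrho^2)=(\alpha_0-2h/\sqrt N,\ 2h/\sqrt n).$$
The designs are Gaussian, with covariances tending to the identity. For the second choice $\varrho\sqrt\tau=2h/\sqrt N$. The two reference laws therefore coincide, which proves the claim in this case.

In the second case $sL/N\to\infty$. Fix $\tau_0>0$, let $\varrho=0$, and take
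$$(\alpha,\beta_1,\sqrt\tau)=(1+a)(\alpha_0,B,\sqrt{\tau_0}),\qquad a\in\{0,\ 2h/(|\alpha_0|\sqrt N)\}.$$
With $U=\sqrt{\tau_0}Z$, the reference regression functions are $f_a(t)=\mathrm E\,G((1+a)(t+U))$.

The density of $t$ is at most $N/n$. For fixed $\tau_0$ and $a\ge0$, we have $|\partial_af_a(t)|\lesssim(1+|t|)e^{-|t|}$ and $f_0(1-f_0)\gtrsim e^{-|t|}$. By dominated convergence, $n$ times the chi-square divergence for one observation has upper limit at most $(2h/\alpha_0)^2\mathcal I(\tau_0)$, where
$$\mathcal I(\tau_0)=\int\frac{F(t)^2}{f_0(t)\{1-f_0(t)\}}\,dt\le4\int_{-\infty}^0\frac{F^2}{f_0},\qquad F(t)=\mathrm E\big[|t+U|G'(t+U)\big].$$

It remains to show that $\mathcal I(\tau_0)\to0$ as $\tau_0\to\infty$. Fix $A>0$. On $[-A\sqrt{\tau_0},0]$ we have $f_0\ge\Phi(-A)/2$, while $\int F^2\le\sup F\int F\lesssim\tau_0^{-1/2}$. This interval contributes $o(1)$.

On the rest of the half-line, Cauchy–Schwarz and $G'\le G$ give $F^2/f_0\le\mathrm E[(t+U)^2G'(t+U)]$. Its contribution to $\int F^2/f_0$ is therefore at most
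$$\int x^2G'(x)\,\mathrm P(U>x+A\sqrt{\tau_0})\,dx\ \longrightarrow\ \frac{\pi^2}3\Phi(-A).$$
Letting $A\to\infty$ completes part (b).

**Part (c).** Take $\phi(x_1)=1\{|Bx_1|\le A\}$, so that $n\mathrm E\phi\le2AN$. Let $\beta_1=B$ and $\tau=2h/\sqrt N$. Compare
$$(\alpha,\varrho^2)=(\alpha_0,0)\qquad\text{and}\qquad(\alpha,\varrho^2)=(\alpha_0-\tau,\tau).$$
The reference regression functions are $G_\tau(t)$ and $G_\tau(t-\tau(1-\phi)d)$. Their chi-square divergence for one observation is at most a constant times
$$\tau^2\,\mathrm E\big[d^2e^{(|\alpha_0|+2)|d|}\big]\,\mathrm E\big[(1-\phi)e^{-|Bx_1|}\big]\lesssim h^2e^{-A}/n.$$
The limiting total variation distance is thus arbitrarily small for large $A$.

We must check that the components with $\varrho>0$ belong to $\mathcal Q_n^E$. They are uniformly sub-Gaussian, and the unweighted bounds in E(ii) are immediate.

Let $\mathrm E^0$ refer to the design $\mathcal N(0,I)$ with the same coefficient vector, and let $W$ be as in Lemma 4. The density ratio $q$ of the two designs satisfies $|\log q|\le\varrho(d^2+W^2)$. Integrating over $x_1$ gives $\mathrm E^0[\omega\mid d,W]\lesssim1/B$. Since $\varrho\to0$, it follows that $\mathrm E^0[\omega(q-1)^2]=o(1/B)$. Hence, uniformly in $f$,
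$$|\mathrm E[\omega f]-\mathrm E^0[\omega f]|\le o(1)\{\mathrm E^0[\omega f^2]/B\}^{1/2}.$$

This inequality carries three facts over from the Gaussian design: the relation $\bar w\sim N/n$, the lower bound on $H$, and the moment bounds (A.12) below. The remaining parts of E(ii) follow from (A.12) as in the next proof. ∎

### Proof of Proposition 1

(a) Since $cB^2\le\bar{\mathrm E}[w_it_i^2]\le1$, the norm $B$ is bounded and $\|\cdot\|_*\asymp\|\cdot\|$. Also $c\le\bar{\mathrm E}[w_id_i^2]\le\sqrt{C\bar w}$, so $\bar w\asymp1$.

By Hölder's inequality, the second and fourth moment bounds give $\bar{\mathrm E}|X_i'\delta|\gtrsim\|\delta\|$. In particular $\bar{\mathrm E}|t_i|\gtrsim B$ and $K\gtrsim1$. The latter gives E(iii). Lemma 2(b) gives $\mathrm E\max_j\mathbb E_n[X_{ij}^4]\lesssim1$. The other requirements are immediate.

(b) The density bounds give $\bar w\asymp\mathrm E\omega_i\asymp1/B$ and $\mathrm E|t_i|\gtrsim B$. Sub-Gaussianity gives $K^2\lesssim L$ and the unweighted second moment bound.

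If $\|\delta\|_*\le1$, then (2.2) shows that the conditional sub-Gaussian norm of $X_i'\delta$ is $O(1+|t_i|)$. Integrating over $t_i$, we get, for fixed $k\ge0$ and all $r\ge1$,
$$\mathrm E\big[\omega_i^r|X_i'\delta|^{kr}\big]\le\bar w\,(C_kr^{k/2})^r.\tag{A.12}$$
The case $k=4$, $r=1$ is the weighted fourth moment bound. By Lemma 2(c),
$$\mathrm E\max_j\sum_i\omega_iX_{ij}^4\lesssim(p+1)^{1/L}\sup_{1\le r\le L}Lr(N/L)^{1/r}\lesssim N+L^2.$$
The supremum is attained at an endpoint, because the expression is log-convex in $1/r$.

For the lower bound, write $\delta=a\eta_0+\Delta$ with $\Delta\perp\eta_0$. The third hypothesis gives $\|\Delta\|^2\lesssim\delta'H\delta$. Since $\eta_0'H\eta_0\gtrsim1$, we also have $a^2\lesssim\delta'H\delta+\|\Delta\|^2$. Thus $\|\delta\|_*^2\lesssim\delta'H\delta$.

For a Gaussian design, the hypotheses follow from
$$\mathrm E[X_i\mid t_i]=\frac{\Theta\eta_0\,t_i}{\eta_0'\Theta\eta_0},\qquad\mathrm{Var}(X_i'\delta\mid t_i)=\min_a(\delta-a\eta_0)'\Theta(\delta-a\eta_0).\qquad∎$$

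## Appendix B. Auxiliary Results for the Penalized Estimator

**Lemma 1.** *Under Condition E or Condition G, $\|\hat\eta-\eta_0\|_*\lesssim_Pr_n$ and $\|\hat\eta\|_0\lesssim_Ps$.*

*Proof.* Under either condition, E(ii) holds for large $n$, and
$$B\le n,\qquad r_n\to0,\qquad K^2L\lesssim N,\qquad K^2sL=o(n).$$
From E(ii) we also get $\mathrm E\max_j\sum_i\omega_iX_{ij}^2\lesssim N$.

Write
$$\Lambda_k(\eta_0+\delta)-\Lambda_k(\eta_0)=\sum_{I_k}\{D_i(X_i'\delta)-\varepsilon_iX_i'\delta\},\qquad D_i(v)=\int_0^v(v-x)G'(t_i+x)\,dx.$$
The bound $|(\log G')'|\le1$ implies
$$\frac{w_i}{2e}(v^2\wedge1)\le D_i(v)\le\frac{w_i}2v^2e^{|v|}.\tag{B.1}$$

**Step 1 (The slab controls the scale).** Let $u=\bar{\mathrm E}[(2y_i-1)X_i]$. Then $\|u\|\lesssim1$. By Lemma 2(a), $\sqrt s\|\hat u-u\|_\infty\lesssim_PK\sqrt{sL/n}\to0$. Moreover,
$$u'\eta_0=\bar{\mathrm E}[t_i\tanh(t_i/2)]\ge\bar{\mathrm E}|t_i|-1\ge cB-1.$$
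For $\delta=a\eta_0+\Delta$, this gives $c|a|B\le|a|+|u'\delta|+\|u\|\|\Delta\|$. Consequently,
$$\|\delta\|\lesssim\|\delta\|_*+|u'\delta|\qquad\text{for all }\delta.\tag{B.2}$$

**Step 2 (Curvature).** We use a truncation argument of the kind used for restricted strong convexity [20]. For a constant $c_1>0$, let
$$\mathcal V=\{\nu:\|\nu\|=1,\ \|\nu\|_1\le4\sqrt s,\ \|\nu\|_*\ge c_1\}.$$
For $\nu\in\mathcal V$, the sum $\sum_{I_1}w_i\{(X_i'\nu)^2\wedge A^2\}$ has mean at least $\frac N3(cc_1^2-C/A^2)$. Fix $A$ large enough to make this a positive multiple of $N$.

The maps $x\mapsto w_i\{(x/w_i)^2\wedge A^2\}$ vanish at zero and are $2A$-Lipschitz. By symmetrization and contraction [18, Theorem 4.12], the expected supremum over $\mathcal V$ of the absolute centered sum is at most a constant times
$$A\sqrt s\,\mathrm E\Big\|\sum_i\epsilon_iw_iX_i\Big\|_\infty\lesssim A\sqrt{sNL}=o(N),$$
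where the $\epsilon_i$ are independent random signs. By (B.1), with probability tending to one,
$$\sum_{I_1}D_i(rX_i'\nu)\ge c_2Nr^2\qquad\text{for all }\nu\in\mathcal V,\ 0<r\le1/A.\tag{B.3}$$

**Step 3 (One candidate is accurate).** Bernstein's inequality, applied conditionally on the design and the folds, gives
$$\Big\|\sum_{I_1}\varepsilon_iX_i\Big\|_\infty\lesssim_P\sqrt{NL}+KL\lesssim\sqrt{NL}.$$
Take $\lambda=\lceil A_1\sqrt{NL}\rceil$, which is at most $n$ for large $n$. For large $A_1$, the norm above is at most $\lambda/2$ with probability as close to one as desired.

By Step 1, some slab contains $\eta_0$ with probability tending to one. Consider the solution for that slab and this $\lambda$. Put $r=2\lambda\sqrt s/(c_2N)$, so that $r\asymp r_n$.

Suppose the solution is farther than $r$ from $\eta_0$. Let $\eta_0+r\nu$, with $\|\nu\|=1$, lie on the segment joining them. By convexity, its objective value is at most that of $\eta_0$. With $T=\operatorname{supp}(\eta_0)$, this gives
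$$0\le\sum_{I_1}D_i(rX_i'\nu)\le\frac{\lambda r}2\big(3\|\nu_T\|_1-\|\nu_{T^c}\|_1\big)\le\frac32\lambda r\sqrt s.$$
Hence $\|\nu\|_1\le4\sqrt s$. Also $|\hat u'\nu|\le2/(nr)$, so $|u'\nu|=o_P(1)$. By (B.2), $\nu\in\mathcal V$ for a suitable $c_1$ depending only on $c$ and $C$. The last display then contradicts (B.3).

The solution is therefore within $r$ of $\eta_0$. Keeping its $s$ largest entries and rounding gives a candidate $\tilde\eta$ with
$$\|\tilde\eta\|_0\le s,\qquad\|\tilde\eta-\eta_0\|\le2r+\sqrt s/n\lesssim r_n.$$

This candidate does not use the observations in $I_2$. Put $v_i=X_i'(\tilde\eta-\eta_0)$. The conditional variance of $\sum_{I_2}\varepsilon_iv_i$ is $O(sL)$. We claim that also $\sum_{I_2}D_i(v_i)\lesssim_PsL$.

Under Condition E, $\max_i|v_i|\lesssim_PK\sqrt s\,r_n\to0$, and the claim follows from (B.1) and Markov's inequality. Under Condition G, $v_i$ given $t_i$ is Gaussian with mean $O(r_n|t_i|)$ and variance $O(r_n^2)$. Then $\mathrm E[w_iv_i^2e^{|v_i|}]\lesssim\bar wr_n^2$, and the claim follows again. In both cases,
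$$|\Lambda_2(\tilde\eta)-\Lambda_2(\eta_0)|\lesssim_PsL.\tag{B.4}$$

**Step 4 (Selection).** Let $\mathcal H(\eta)$ be the average over $i$ of one minus the Hellinger affinity between the laws of observation $i$ under $\eta$ and under $\eta_0$. By independence,
$$\mathrm E\exp\{-[\Lambda_2(\eta)-\Lambda_2(\eta_0)]/2\}\le e^{-n\mathcal H(\eta)/3}.$$
For large $n$ we have $\sum_{\eta\in\mathcal T}e^{-5L\|\eta\|_0}=(1+4n^2e^{-5L})^{p+1}\le2$. By Markov's inequality and a union bound, with probability at least $1-2e^{-L}$,
$$\frac n3\mathcal H(\eta)\le\frac12\{\Lambda_2(\eta)-\Lambda_2(\eta_0)\}+5L\|\eta\|_0+L\qquad\text{for all }\eta\in\mathcal T.$$
Apply this at $\hat\eta$ and compare its criterion value with that of $\tilde\eta$. By (B.4),
$$n\mathcal H(\hat\eta)+L\|\hat\eta\|_0\lesssim_PsL.$$

The affinity of two Bernoulli laws is the cosine of the difference of their values of $\arcsin\sqrt G$. The derivative of $\arcsin\sqrt G$ is $\sqrt{G'}/2$. Therefore
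$$\mathcal H(\eta_0+\delta)\gtrsim\bar{\mathrm E}\big[w_i\{(X_i'\delta)^2\wedge1\}\big]\gtrsim\bar w(\|\delta\|_*^2\wedge1).$$
The last inequality follows from E(ii), applied to $\delta/\|\delta\|_*$, and from $x^2\wedge A^2\ge x^2-x^4/A^2$. Since $r_n\to0$, the lemma follows. ∎

## Appendix C. Auxiliary Inequalities

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\mathbb R^{p+1}$.*

*(a) $\mathrm E\|\sum_i(\xi_i-\mathrm E\xi_i)\|_\infty\lesssim\sqrt L\,\mathrm E\max_j(\sum_i\xi_{ij}^2)^{1/2}$.*

*(b) If all $\xi_{ij}\ge0$, then $\mathrm E\max_j\sum_i\xi_{ij}\lesssim\max_j\sum_i\mathrm E\xi_{ij}+L\,\mathrm E\max_{i,j}\xi_{ij}$.*

*(c) If $Y_i\ge0$ are i.i.d. and $1\le q\le n$, then*
$$\Big\{\mathrm E\Big(\sum_iY_i\Big)^q\Big\}^{1/q}\lesssim\sup_{1\le r\le q}\frac qr\Big(\frac nq\mathrm EY_1^r\Big)^{1/r}.$$

Part (a) follows from symmetrization and the sub-Gaussian maximal inequality. Part (b) is [9, Lemma 9], and part (c) is [17, Corollary 1].

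**Lemma 3.** *Let $(t_i,V_i)$, $i\le m$, be i.i.d. centered Gaussian pairs with variances $b^2$ and $\kappa\asymp1$. Suppose that $b\to\infty$, that $m/b\to\infty$, and that the correlation tends to zero. Let $f$ be continuous, with $|f(x,v)|\le Ae^{-|x|/A+A|v|}$ for some $A>0$. Then*
$$\sqrt{2\pi}\,b\,\mathrm Ef(t_i,V_i)=\int\mathrm Ef(x,\sqrt\kappa Z)\,dx+o(1).$$
*The same holds for the sample mean of $f(t_i,V_i)$, with $o_P(1)$ in place of $o(1)$.*

*Proof.* The density of $t_i$, multiplied by $\sqrt{2\pi}\,b$, is at most one and tends to one pointwise. Given $t_i=x$, the variable $V_i$ is normal with mean $o(1)x$ and variance $\kappa+o(1)$. Dominated convergence proves the first claim. Applied to $f^2$, the first claim shows that the rescaled sample mean has variance $O(b/m)$. ∎

The last lemma shows that a sparse part of the index can be hidden. We work in the setting of Section 3.3.

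Let $k=s-2$, let $S$ be a $k$-subset of $\{2,\dots,p\}$, and let $v_S=k^{-1/2}1_S$. Take $\alpha\in\mathbb R$, $\beta_1\asymp B$, a bounded $\tau\ge0$, $\varrho\in[0,1/2]$, and a function $\phi:\mathbb R\to\{0,1\}$.

Under $P_S$, the variables $d$, $x_1$ and $\xi\in\mathbb R^{p-1}$ are independent standard Gaussians, and
$$x_{-1}=\xi+\varrho\phi(x_1)d\,v_S,\qquad W=v_S'x_{-1},\qquad\mathrm P(y=1\mid X)=G(\alpha d+\beta_1x_1+\sqrt\tau W).$$
Under the *reference law* $\bar P$, the design is $\mathcal N(0,I)$, and
$$\mathrm P(y=1\mid X)=G_\tau(t_0),\qquad t_0=\{\alpha+\varrho\sqrt\tau\,\phi(x_1)\}d+\beta_1x_1.$$

**Lemma 4.** *Suppose that*
$$n\varrho^2\,\mathrm E\phi(x_1)+N\tau=o(sL).\tag{C.1}$$
*Then the total variation distance between $\bar P^{\otimes n}$ and the uniform mixture of the laws $P_S^{\otimes n}$ tends to zero.*

*Proof.* Put $m=\varrho\phi(x_1)d$. Let $p_y(q)$ be the Bernoulli$(q)$ probability of $y$. The likelihood ratio of one observation is
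$$\mathcal L_S=e^{mW-m^2/2}\,\frac{p_y\big(G(t_0+\sqrt\tau(W-m))\big)}{p_y(G_\tau(t_0))}.$$
Under $\bar P$ and given $(d,x_1,y)$, this is a function of the standard normal variable $W$, with mean one.

The variables $W$ belonging to two sets $S$ and $S'$ have correlation $|S\cap S'|/k\in[0,1]$. Expanding in Hermite polynomials therefore gives
$$\mathrm E\mathcal L_S\mathcal L_{S'}\le1+D\,|S\cap S'|/k,\qquad D=\mathrm E\mathcal L_S^2-1.$$

Summing over $y$ and shifting $W$, we find
$$\mathrm E[\mathcal L_S^2\mid d,x_1]=e^{m^2}\Big(1+\frac{\mathrm E_Z\{G(t_0+\sqrt\tau(Z+m))-G_\tau(t_0)\}^2}{G_\tau(t_0)\{1-G_\tau(t_0)\}}\Big).$$
By concavity, the denominator is at least $\mathrm E_ZG'(t_0+\sqrt\tau Z)\gtrsim G'(t_0)$. By the mean value theorem, the numerator is at most $A\tau G'(t_0)^2e^{A|d|}$. The constant $A$ depends only on the bound on $\tau$.

Now $e^{m^2}\le e^{d^2/4}$ and $\mathrm Ee^{m^2}-1\lesssim\varrho^2\mathrm E\phi$. Since $\phi$ takes only two values, $\mathrm E[G'(t_0)\mid d]\lesssim1/B$. Hence $D\lesssim\varrho^2\mathrm E\phi+\tau/B$, and (C.1) gives $nD/k=o(\log p)$.

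The moment generating function of the hypergeometric variable $|S\cap S'|$ is at most that of a binomial variable with parameters $k$ and $k/(p-1)$. The second moment of the likelihood ratio of the mixture is thus at most
$$\mathrm E\,e^{nD|S\cap S'|/k}\le\exp\Big\{\frac{k^2}{p-1}e^{nD/k}\Big\}.$$
This tends to one, because $k^2\le p^{2/(2+\epsilon)}$. ∎
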